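# A Threshold for Online Combinatorial Optimization with Approximation Oracles of Bounded Price Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Chen, Zhang and Sun solve adversarial combinatorial semi-bandits with an FPTAS whose error shrinks with the horizon $T$. Their main example assumes a bounded ratio between prices. We ask how far the accuracy can be relaxed when the oracle is $\alpha$-approximate only on vectors of price ratio at most $\kappa\ge2$. The cumulative losses obey this bound, while single rounds need not. For actions of equal size $m$, the answer depends on $\theta=(\alpha-1)m/(\kappa-1)$. If $\theta<1$, polynomially many oracle calls give $\frac{\alpha}{1-\theta}$-scaled regret of order $\sqrt T$. In contrast, suppose that $\alpha-1$ is small relative to $\kappa-1$ and that $Q$ calls are allowed. Then there are instances with $\theta=O(\log(mQ))$ on which no player, even with full information, gets a ratio noticeably below $\kappa$, which every fixed action attains. We nearly match the resulting linear regret from above. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no ratio below $\kappa$ is efficiently attainable for an explicit linear problem that has a PTAS on such prices. An FPTAS on such prices gives regret $\widetilde O(\sqrt{mdT})$ for every action set with $d\le T$ base arms.

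**Keywords** online combinatorial optimization, semi-bandit, approximation oracle, lower bound

## 1 Introduction

### 1.1 Background

Many online algorithms leave their combinatorial work to an offline oracle. Yang et al. [1] showed that, with semi-bandit feedback, the oracle may be approximate. Their Follow-the-Perturbed-Leader (FPL) algorithm has $(1+\varepsilon)$-scaled regret $O((mdT)^{2/3})$ when the approximation ratio is $1+\varepsilon/(2T)$. They leave two questions open: whether the exponent can be $1/2$, and whether ordinary approximation algorithms suffice, as they do for stochastic losses.

Their main example, the shopping problem, comes with a condition. Its FPTAS is stated for a bounded ratio between the highest and the lowest price. In their experiments this bound is $10$ and the approximation ratio is $1.01$. The condition suits FPL. With full information, FPL submits only cumulative losses plus noise, and noise from an interval $[u,2u]$ preserves any ratio bound $\kappa\ge2$. So it is enough that the items have comparable total prices. Daily prices may come in bursts.

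We study the two questions under this condition. It is natural to expect that a better algorithm than FPL could use a cruder oracle. We show that there is a limit to this, and that it applies to all algorithms.

### 1.2 Our Contribution

Let the oracle be $\alpha$-approximate on vectors of price ratio at most $\kappa\ge2$, and let the cumulative losses obey the same bound. If all actions have $m$ arms, then $\theta=(\alpha-1)m/(\kappa-1)$ is the number of arms that the oracle can always afford to get completely wrong.

- **A lower bound for all players.** With $\alpha-1$ small relative to $\kappa-1$, a value $\theta=O(\log(mQ))$ suffices to force a ratio close to $\kappa$ on every player that makes $Q$ calls. For the values $\kappa=10$ and $\alpha=1.01$ of [1], the ratio exceeds $9.9$ on large instances.
- **A computational version.** For every $\gamma<\kappa$, some explicit problem has a PTAS on these prices but no efficient player with ratio $\gamma$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
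- **Nearly matching algorithms.** If $\theta<1$, the ratio $\alpha/(1-\theta)$ is attainable with $\sqrt T$ regret under semi-bandit feedback. For equal-size actions and an oblivious adversary, we also nearly match the linear term of the lower bound.
- **An FPTAS suffices.** For every action set and $T\ge d$, an FPTAS on these prices gives unscaled regret $O(\sqrt{mdT\ln(dT)})$.

Thus, for equal-size actions and fixed $\kappa$, the error that can be tolerated is of order $1/m$, up to a logarithmic factor. Our hard problem is built for the proof, and we claim no hardness for the shopping problem itself.

### 1.3 Related Work

Kalai and Vempala [2] observed that FPL can use an FPTAS. Neu and Bartók [3] adapted FPL to semi-bandit feedback with an exact oracle. For stochastic losses, the CUCB algorithm works with any approximation ratio [4].

The closest work is by Kakade, Kalai and Ligett [5]. They turn an $\alpha$-approximation algorithm for a linear problem into an online algorithm with sublinear $\alpha$-scaled regret. Garber [6] and Hazan et al. [7] reduced the number of calls. These reductions need each round's loss to lie in the oracle's domain. We show that this cannot be weakened to a condition on cumulative losses. The shape of our loss sequence, a uniform start followed by bursts, comes from the example in [5] that defeats FPL. Our construction makes such a sequence defeat every player.

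Earlier lower bounds concern general expert classes [8], nonlinear objectives [9], or a small budget of exact linear oracle calls per round [10]. Our objective is linear, and the budget may be exponential in $m$.

We borrow several tools. Recovering a secret by list decoding follows Goldreich and Levin [11]. The passage to circuits is the counterexample argument of Krajíček, Pudlák and Takeuti [12]. Algorithm 1 adapts the infeasible projections of [5–7]. Algorithm 2 combines mirror descent for semi-bandits [13] with implicit exploration [14, 15].

## 2 Problem Statement and Preliminaries

The action set is $\mathcal S\subseteq\{0,1\}^d$. Every action has between $m_0$ and $m$ arms, and $\mathcal S$ is *uniform* if $m_0=m$. In round $t$ the player picks $V_t\in\mathcal S$, and the adversary simultaneously picks $\ell_t\in[0,1]^d$. The player loses $V_t\cdot\ell_t$. It sees $\ell_{t,i}$ for the chosen arms (semi-bandit feedback), or all of $\ell_t$ (full information). The adversary may adapt to the past unless we call it oblivious. With $L_t=\sum_{s\le t}\ell_s$, the $\gamma$-scaled regret is

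$$R_T^\gamma=\mathbb E\sum_{t=1}^T V_t\cdot\ell_t-\gamma\min_{v\in\mathcal S}\mathbb E[v\cdot L_T].$$

Throughout, $\kappa\ge2$ and

$$W_\kappa=\{c\in\mathbb R^d_{\ge0}: c_i\le\kappa c_j\text{ for all }i,j\}.$$

This set is a convex cone. Let $\mathrm{OPT}(c)=\min_{v\in\mathcal S}v\cdot c$. An *$(\alpha,\kappa)$-oracle* accepts $c\in W_\kappa$ and returns an action of cost at most $\alpha\,\mathrm{OPT}(c)$. Its *slack* is

$$\theta=\frac{\alpha m-m_0}{\kappa-1}.$$

A loss sequence is *balanced* if $L_t\in W_\kappa$ for every $t$. On a uniform action set with balanced losses, every fixed action is within a factor $\kappa$ of the best.

The player knows the parameters and must always play feasible actions. In the lower bounds it may also test whether a vector belongs to $\mathcal S$. In the upper bounds we use exact real arithmetic.

We need one result from coding theory.

**Fact 1** ([16]). *For every fixed $\epsilon>0$ there is a polynomial-time constructible family of binary linear codes of constant rate with the following property. All codewords that agree with a given word in at least a $\frac12+\epsilon$ fraction of the positions can be listed in polynomial time.*

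These are concatenated Reed–Solomon codes, and padding the message makes every message length available.

**Notation remark** We write $\mathbf 1$ for the all-ones vector and $D(u,x)=\sum_i(u_i\ln\frac{u_i}{x_i}-u_i+x_i)\ge0$. For $u,z\ge0$ and $x>0$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

$$0\le D\big(u,(x_ie^{-\eta z_i})_i\big)\le D(u,x)+\eta(u-x)\cdot z+\frac{\eta^2}{2}\sum_ix_iz_i^2.\tag{1}$$

Finally, $\mathrm{lift}(y)_i=\max\{y_i,\|y\|_\infty/\kappa\}$. This map is monotone, takes $\mathbb R_{\ge0}^d$ into $W_\kappa$, and fixes every point of $W_\kappa$.

## 3 Our Construction and Algorithms

### 3.1 The Hard Problem

The arms are split into blocks, and the losses visit the blocks one after another. Each visit reveals that block's secret. The secret lets the player avoid the losses, but only if it also exhibits the secret of a later block. The player is therefore always one block behind. An offline algorithm can simply give up one block.

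**Strings.** Fix $\beta\in(0,\frac12)$, and let $k=2^b$ be the least power of two with $k\ge8/\beta$. Let $r\ge1$. Take a code $\mathrm{Enc}:\mathbb F_2^{r+b}\to\mathbb F_2^n$ from Fact 1 with $\epsilon=1/(2k^3)$. Then $r\le n=O_\beta(r)$.

A *string* is an element of $(\mathbb F_2^b)^n$. It is *public* if one symbol fills all but at most $\lceil n/k\rceil$ positions. Read bit vectors as polynomials in $X$ over $\mathbb F_2$. For a string $\pi$, called a mask, and for $w\in\mathbb F_2^r$, define

$$\sigma^\pi(w)_i=\pi_i+\big(\mathrm{Enc}(w)_i,\mathrm{Enc}(Xw)_i,\dots,\mathrm{Enc}(X^{b-1}w)_i\big).$$

By linearity, every $\lambda\in\mathbb F_2^b$ satisfies

$$\langle\lambda,\sigma^\pi(w)_i-\pi_i\rangle=\mathrm{Enc}(\lambda w)_i,\tag{2}$$

where $\lambda w$ is the product of polynomials.

**Actions.** There are $N\ge2$ blocks. Block $s$ has a mask $\pi_s$ and a predicate $\varphi_s:\mathbb F_2^r\to\{0,1\}$. A *key* of block $s$ is a non-public string $\sigma^{\pi_s}(w)$ with $\varphi_s(w)=1$.

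Each block has two $n\times k$ arrays of arms, called *front* and *back*. A string selects one arm in each row of an array. An action picks one array and one string in every block, subject to two rules.

1. Every string is public or is a key of its block.
2. A key may be used in a front array only if a later block uses a key in its back array.

The action set is uniform, with $m=Nn$ and $d=2km$.

**Losses.** Let $\varphi_s(w_s)=1$ for every $s$, and let $T=Nh$. There are $N$ phases of $h$ rounds each.

- In phase $0$, every arm has loss $1/(\kappa-1)$.
- In phase $s\in\{1,\dots,N-1\}$, every arm of block $s$ has loss $1$, except the $n$ front arms selected by $\sigma^{\pi_s}(w_s)$. All other losses are $0$.

Each arm collects $h/(\kappa-1)$ in phase $0$ and at most $h$ afterwards, so the sequence is balanced. Phase $N$ never begins.

### 3.2 The Algorithms

Algorithm 1 assumes losses in a box $[a,1]^d$, where $0\le a<1$. It uses a routine $\mathcal A$ that returns actions with

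$$\mathcal A(c)\cdot c\le\gamma\,\mathrm{OPT}(c)+\Delta\qquad\text{for all }c\in[a,1]^d.\tag{3}$$

> **Algorithm 1**
>
> Set $x=(\gamma m/d)\mathbf 1$, $\eta=\sqrt{m\ln(ed/m)/(dT)}$ and $J=\lceil\gamma dT\rceil^2$. In each round $t$:
>
> 1. Set $c_1=\mathbf 1$. For $j=1,\dots,J$:
>    - let $v_j=\mathcal A(c_j)$;
>    - replace each $x_i$ by $\min\{\gamma,x_ie^{\xi c_{j,i}}\}$, with the least $\xi\ge0$ that makes $c_j\cdot x\ge c_j\cdot v_j-\Delta$;
>    - let $c_{j+1}$ be the Euclidean projection of $c_j+(v_j-x)/(\gamma\sqrt J)$ onto $[a,1]^d$.
> 2. Play $V_t$ uniformly from $v_1,\dots,v_J$, and let $q$ be their mean.
> 3. Set $\widehat\ell_{t,i}=a+(\ell_{t,i}-a)V_{t,i}/\max\{x_i,q_i\}$, and replace each $x_i$ by $x_ie^{-\eta\widehat\ell_{t,i}}$.

Algorithm 2 is meant for a very accurate oracle. It lifts its loss estimates so that all queries stay in $W_\kappa$. Let $\eta=\sqrt{m\ln(dT)/(dT)}$, which is at most $1$ when $T\ge d\ge2$. Put $G=\ln(2/\eta)$ and

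$$\psi(x)=\frac1\eta\sum_i\int_0^{x_i}\big(G+\ln(1+y/\eta)\big)\,dy.$$

> **Algorithm 2**
>
> Set $\widehat L_0=0$. In each round $t$, let $F(x)=\widehat L_{t-1}\cdot x+\psi(x)$.
>
> 1. Start with $x$ equal to the oracle's answer to $\mathbf 1$.
> 2. Let $v$ be its answer to $\nabla F(x)$. If $\nabla F(x)\cdot(x-v)>1/T$, replace $x$ by $x+\frac{\eta^2}{2mT}(v-x)$ and repeat this step.
> 3. Play a random $V_t$ with mean $x$, using the convex combination built in Step 2.
> 4. Set $\widehat\ell_{t,i}=\ell_{t,i}V_{t,i}/(x_i+\eta)$ and $\widehat L_t=\mathrm{lift}(\widehat L_{t-1}+\widehat\ell_t)$.

## 4 Theoretical Analysis

The first theorem is our main result.

**Theorem 1.** *For every $\beta\in(0,\frac12)$ there is a constant $C$ with the following property. Let $\kappa\ge2$, let $N\ge2$ and $Q\ge1$ be integers, and put $\alpha=1+(\kappa-1)/N$. There are integers $n\le C\log(NQ)$, $m=Nn$ and $d\le Cm$ such that the following holds for every multiple $T$ of $N$ and every $\gamma\ge1$.*

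*For every randomized full-information player that makes at most $Q$ oracle calls and feasibility tests in total, there are a uniform action set with these $m$ and $d$, an $(\alpha,\kappa)$-oracle with slack $\theta=n$, and an oblivious balanced loss sequence with*

$$R_T^\gamma\ge\Big(\frac{\kappa-\gamma}{\kappa-1}-\beta-\frac1N\Big)\theta T.\tag{4}$$

The regret is linear for every $\gamma<\kappa-(\kappa-1)(\beta+1/N)$. The values $\kappa=10$, $N=900$ and $\beta=0.005$ give the example in Section 1.2. The failure also occurs when the problem is given explicitly.

**Theorem 2.** *Fix a rational $\kappa\ge2$ and $1\le\gamma<\kappa$. There is a combinatorial problem with a linear objective, uniform action sets, a polynomial-time feasibility test, and a PTAS for prices in $W_\kappa$, for which the following holds. Suppose that a randomized full-information player runs in time polynomial in $T$ and the instance size $|I|$. Suppose also that, for some constant $\nu>0$, it guarantees $R_T^\gamma\le\mathrm{poly}(|I|)\,T^{1-\nu}$ on all oblivious balanced sequences. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

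For the upper bounds, write $B_\gamma=2\gamma\sqrt{mdT\ln(ed/m)}+2$.

**Theorem 3.** *Given an $(\alpha,\kappa)$-oracle for any action set, each of the following bounds is attained by a semi-bandit player. The number of calls is polynomial in $d$, $T$ and the scaling factor.*

*(a) If $\theta<1$ and $\gamma=\alpha/(1-\theta)$, then $R_T^\gamma\le B_\gamma$ for arbitrary losses.*

*(b) For arbitrary losses, $R_T^\alpha\le\theta T+B_\alpha$. If $\mathcal S$ is uniform, $\alpha<\kappa$, and the sequence is oblivious and balanced, then for each $\gamma\in[\alpha,\kappa]$,*

$$R_T^\gamma\le\frac{\kappa-\gamma}{\kappa-\alpha}\,\theta T+B_\alpha.$$

*(c) If every $\ell_t$ lies in $[1/\kappa,1]^d$, then $R_T^\alpha\le B_\alpha$.*

For $\alpha=1+(\kappa-1)/N$, the coefficients of $\theta T$ in (4) and in part (b) differ by at most $\beta+2/N$.

Part (a) says how far the accuracy of [1] can be relaxed. For uniform $\mathcal S$ and $\varepsilon\in(0,2]$, the choice $\alpha-1=\frac\varepsilon4\min\{1,\frac{\kappa-1}{m}\}$ gives $(1+\varepsilon)$-scaled regret $\widetilde O(\sqrt{mdT})$. For fixed $\varepsilon$ and $\kappa>1+\varepsilon$, Theorem 1 shows that an error larger by a factor $O(\log(mQ))$ already forces linear regret.

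If the actions have different sizes, $\theta$ may stay large as $\alpha\to1$. An FPTAS still suffices.

**Theorem 4.** *Let $T\ge d\ge2$ and $\alpha\le1+T^{-2}$. For any action set, any $(\alpha,\kappa)$-oracle and balanced losses, Algorithm 2 makes $\mathrm{poly}(d,T)$ calls and has $R^1_T=O(\sqrt{mdT\ln(dT)})$.*

### 4.1 Technical Lemmas

Lemmas 1–3 concern the hard problem. The first shows that a key can be attractive only if the prices reveal it.

**Lemma 1.** *Given a mask $\pi$ and prices on one array, we can compute in polynomial time a cheapest public string and a list of $\mathrm{poly}(r)$ vectors. The list contains every $w$ for which $\sigma^\pi(w)$ is strictly cheaper than all public strings.*

*Proof.* Subtract from each row its minimum, which changes no comparison between strings. Let $c_{i,g}$ be the resulting price of symbol $g$ in row $i$. To find a cheapest public string, try each constant string and switch its $\lceil n/k\rceil$ most expensive rows to an arm of price $0$.

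Let $I$ consist of $\lceil n/k\rceil$ rows with the largest maxima, and let $M$ be the least of these maxima. Write $\bar c_i$ for the mean of row $i$. Consider strings that cost $0$ on $I$ and are constant elsewhere. Averaging over the constant shows that some public string costs at most $\sum_{i\notin I}\bar c_i$. If $M=0$, this cost is $0$ and the empty list suffices.

Otherwise, scale each row of $I$ down to maximum $M$, and call the new prices $c'$. All of them lie in $[0,M]$, and each row of $I$ has mean at least $M/k$. If $\sigma=\sigma^\pi(w)$ is strictly cheaper than all public strings, then

$$\sum_ic'_{i,\sigma_i}\le\sum_ic_{i,\sigma_i}<\sum_{i\notin I}\bar c_i\le\sum_i\bar c'_i-\frac{nM}{k^2}.$$

Expand each row in the characters of $\mathbb F_2^b$:

$$\bar c'_i-c'_{i,g}=M\sum_{\lambda\ne0}f_{\lambda,i}(-1)^{\langle\lambda,g-\pi_i\rangle},\qquad|f_{\lambda,i}|\le1.$$

By (2), some $\lambda\ne0$ has $\sum_if_{\lambda,i}(-1)^{\mathrm{Enc}(\lambda w)_i}>n/k^3$.

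For $|f|\le1$ we have $f=\frac12\int_{-1}^1\mathrm{sgn}(f-y)\,dy$. So for some threshold $y$ different from all $f_{\lambda,i}$, the signs $\mathrm{sgn}(f_{\lambda,i}-y)$ have correlation more than $n/k^3$ with this codeword. They therefore agree with it in more than a $\frac12+\epsilon$ fraction of the positions.

There are fewer than $k$ values of $\lambda$, and each has at most $n+1$ sign patterns. List decode all these patterns by Fact 1, and divide the decoded polynomials by $\lambda$. The vector $w$ is among the quotients. □

**Lemma 2.** *The hard problem has a polynomial-time $(1+(\kappa-1)/N,\kappa)$-oracle and a polynomial-time feasibility test. Each accesses every $\varphi_s$ only by evaluating it at $\mathrm{poly}(r)$ points.*

*Proof.* Apply Lemma 1 to both arrays of each block, and evaluate the block's predicate on the lists. This gives a cheapest choice in each block under Rule 1 alone. The total cost of these choices is at most $\mathrm{OPT}(c)$.

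If no front key is used, the choices form an action. Otherwise, move the last front key to the back array of its block. Rule 2 then holds. If $p$ is the least price, the move costs at most $n(\kappa-1)p$, while $\mathrm{OPT}(c)\ge Nnp$. This proves the ratio.

To test a non-public string, solve the linear equations $\sigma^{\pi_s}(w)=\sigma$ for $w$ and evaluate $\varphi_s(w)$. □

The slack of this oracle is $\theta=m/N=n$. Say that the player is *early on block $j$* if it plays a key of block $j$ before phase $j$ begins.

**Lemma 3.** *Let $n\ge k^2\ln(2Nk)$, and fix the predicates and their solutions $w_1,\dots,w_N$. Suppose that a player violates (4) for every choice of masks. Then, for independent uniform masks, it is early on some block with probability at least $\beta/4$.*

*Proof.* Each string $\sigma_s=\sigma^{\pi_s}(w_s)$ is uniformly random. By Hoeffding's inequality, with probability at least $1-Nke^{-2n/k^2}\ge\frac12$, no symbol occurs more than $2n/k$ times in any $\sigma_s$. Fix such masks.

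A public string agrees with $\sigma_s$ in at most $2n/k+\lceil n/k\rceil\le4n/k$ positions. In particular, $\sigma_s$ is not public, so it is a key.

Consider the action that uses $\sigma_s$ in front for $s<N$ and $\sigma_N$ at the back. It is feasible and loses nothing after phase $0$. In phase $0$ every action loses a total of $mh/(\kappa-1)=\theta T/(\kappa-1)$.

In a round of phase $s\ge1$, an action loses at least $(1-4/k)n$ unless it uses a front key in block $s$. By Rule 2, playing such an action makes the player early on a later block. Let $p$ be the probability of being early on some block. Since $n(N-1)h=(1-1/N)\theta T$,

$$R_T^\gamma\ge\theta T\Big[\frac{1-\gamma}{\kappa-1}+(1-p)\Big(1-\frac4k\Big)\Big(1-\frac1N\Big)\Big]\ge\theta T\Big[\frac{\kappa-\gamma}{\kappa-1}-p-\frac4k-\frac1N\Big].$$

As (4) is violated, $p>\beta-4/k\ge\beta/2$. Averaging over the masks finishes the proof. □

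The next two lemmas concern the algorithms. We write $\mathbb E_t$ for the expectation over the draw of $V_t$, given the past and $\ell_t$.

**Lemma 4.** *If (3) holds and the losses lie in $[a,1]^d$, Algorithm 1 has $R_T^\gamma\le\Delta T+B_\gamma-1$.*

*Proof.* Fix $v\in\mathcal S$ and put $u=\gamma v$. Initially $D(u,x)\le\gamma m\ln(ed/m)$.

We first show that Step 1 does not increase $D(u,x)$. The required $\xi$ exists, because every $x_i$ with $c_{j,i}>0$ eventually reaches $\gamma\ge1$. While $\xi$ grows to its final value, (3) gives $c_j\cdot x\le c_j\cdot v_j-\Delta\le c_j\cdot u$. Since $u_i\le\gamma$,

$$\frac{d}{d\xi}D(u,x)=\sum_{i:\,x_i<\gamma}c_{j,i}(x_i-u_i)\le c_j\cdot(x-u)\le0.$$

Let $x^j$ be the vector after iteration $j$, and from now on let $x=x^J$. The points $c_j$ follow projected gradient ascent on the gains $c\cdot(v_j-x^j)$. The box has diameter at most $\sqrt d$, and the gradients have norm at most $\gamma\sqrt d$. The average regret of this ascent is therefore at most $\gamma d/\sqrt J\le1/T$ [17]. Each gain $c_j\cdot(v_j-x^j)$ is at most $\Delta$, and $x\ge x^j$. Hence

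$$c\cdot(q-x)\le\Delta+1/T\qquad\text{for all }c\in[a,1]^d.\tag{5}$$

The estimates satisfy $\mathbb E_t\widehat\ell_{t,i}\le\ell_{t,i}$ and $x_i\mathbb E_t\widehat\ell_{t,i}^{\,2}\le x_i(2a-a^2)+1\le2\gamma$. Moreover,

$$q\cdot\ell_t-x\cdot\mathbb E_t\widehat\ell_t=a\sum_i(q_i-x_i)+\sum_i(q_i-x_i)^+(\ell_{t,i}-a)\le\Delta+\frac1T.$$

The last step is (5) with $c_i=\ell_{t,i}$ where $q_i>x_i$, and $c_i=a$ elsewhere. Summing (1) over the rounds now gives

$$\mathbb E\sum_tV_t\cdot\ell_t-\gamma\,\mathbb E[v\cdot L_T]\le\Delta T+1+\frac{\gamma m\ln(ed/m)}{\eta}+\eta\gamma dT.$$

Substitute the value of $\eta$. □

**Lemma 5.** *For balanced losses, Algorithm 2 satisfies*

$$\mathbb E\max_{t,i}(\widehat L_{t,i}-L_{t,i})\le\frac2\eta\ln\big(d(T+1)^2\big).$$

*Proof.* We first use the moment bound of [15]. From $y/(1+y)\le\ln(1+y)$ we get $e^{\eta\widehat\ell_{t,i}}\le1+\eta\ell_{t,i}V_{t,i}/x_i$ when $x_i>0$. When $x_i=0$, the estimate is $0$. In both cases $\mathbb E_te^{\eta(\widehat\ell_{t,i}-\ell_{t,i})}\le1$. Define

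$$Z=\max_{i,\ 0\le s\le t\le T}\ \sum_{\tau=s+1}^t(\widehat\ell_{\tau,i}-\ell_{\tau,i}).$$

Then $\mathbb Ee^{\eta Z}\le d(T+1)^2$, so $\mathbb EZ\le\eta^{-1}\ln(d(T+1)^2)$.

Let $Y\ge0$ be the maximum in the statement, with $t=0$ included, and let $(t,i)$ attain it. Let $s\le t$ be the last round in which lifting raised coordinate $i$, or $s=0$ if there is none. Because $L_s\in W_\kappa$,

$$\widehat L_{s,i}=\frac{\|\widehat L_s\|_\infty}{\kappa}\le\frac{\|L_s\|_\infty+Y}{\kappa}\le L_{s,i}+\frac Y\kappa.$$

Hence $Y\le Y/\kappa+Z$, and so $Y\le2Z$. □

### 4.2 Proofs of the Main Results

*Proof of Theorem 1.* Use the hard problem with $r=\lceil C_0\log_2(NQ)\rceil$, where $C_0$ is large in terms of $\beta$. Then $n=O_\beta(\log(NQ))$, and $n$ meets the condition of Lemma 3. Use the oracle of Lemma 2. Draw the masks and $w_1,\dots,w_N$ independently and uniformly, and let $\varphi_s$ accept only $w_s$.

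Suppose that a player violates (4) on all these instances. By Lemma 3, there is a block $j$ on which it is early with probability at least $\beta/(4N)$.

Condition on everything except $w_j$, including the player's coins. Run the game with every evaluation of $\varphi_j$ answered by $0$. Stop when phase $j$ begins, when a non-public string is first played in block $j$, when the budget would be exceeded, or when the game ends. This run does not depend on $w_j$. It agrees with the real run until $\varphi_j$ is evaluated at $w_j$.

The player can therefore be early on block $j$ only if $w_j$ is one of the $Q\cdot\mathrm{poly}(r)$ evaluated points, or is encoded by the one string at which we stopped. This has probability at most $(Q\cdot\mathrm{poly}(r)+1)2^{-r}$. Since $NQ\le2^{r/C_0}$ and $r\ge C_0$, this is below $\beta/(4N)$ for large $C_0$, a contradiction. □

*Proof of Theorem 2.* Choose $\beta=(\kappa-\gamma)/(3(\kappa-1))$. An instance is a hard problem with $N=r$ whose predicates are given as Boolean formulas.

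For a target ratio $1+\delta$, use Lemma 2 if $N\ge(\kappa-1)/\delta$. Otherwise $d=O(\delta^{-2})$, and we can search exhaustively. This is a PTAS on $W_\kappa$.

Suppose the player exists, and let $r$ be large. Consider formulas whose encodings have length $r$, viewed as predicates on $r$ variables. Since $1/N\le\beta$, the right side of (4) is at least $\beta T$. For a polynomially large multiple $T$ of $N$, the player therefore violates (4) on all instances built from these formulas.

Let $U$ be any nonempty set of satisfiable formulas of this length. Draw $\varphi_1,\dots,\varphi_N$ independently and uniformly from $U$, and let $w_s$ be the first solution of $\varphi_s$. By Lemma 3, the player is early on some fixed block $j$ with probability at least $\beta/(4N)$. By averaging, we can fix the other formulas, the masks and the coins so that this happens for at least a $\beta/(4N)$ fraction of the formulas $\varphi_j\in U$.

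Before phase $j$, the losses depend on the solutions only through $w_1,\dots,w_{j-1}$, which are now fixed. So a polynomial-size circuit can take $\varphi_j$ as input, simulate these rounds, and check whether a played string encodes a solution. The circuit accepts no unsatisfiable formula, and it accepts at least a $\beta/(4N)$ fraction of $U$.

Start with all satisfiable formulas of length $r$, of which there are at most $2^r$. Remove the accepted ones and repeat. After $O(Nr/\beta)$ steps none remain. The disjunction of the circuits decides satisfiability on this length. □

*Proof of Theorem 3.* Part (c) is Lemma 4 with $a=1/\kappa$, $\gamma=\alpha$ and $\Delta=0$, because $[1/\kappa,1]^d\subseteq W_\kappa$.

For the other parts take $a=0$. Let $c\in[0,1]^d$ and $H>0$, and put $c^H_i=\min\{c_i,H\}$. The vector $c^H+\frac{H}{\kappa-1}\mathbf 1$ lies in $W_\kappa$. Every action has between $m_0$ and $m$ arms, so the oracle's answer $v$ to this vector satisfies

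$$v\cdot c^H\le\alpha\,\mathrm{OPT}(c)+\theta H.\tag{6}$$

(b) With $H=1$, inequality (6) is (3) for $\gamma=\alpha$ and $\Delta=\theta$. Lemma 4 gives the first claim. For the second, run this player with probability $p=(\kappa-\gamma)/(\kappa-\alpha)$, and otherwise keep one fixed action throughout. The fixed action loses at most $\kappa\,\mathrm{OPT}(L_T)$, and $p\alpha+(1-p)\kappa=\gamma$.

(a) Start from any action returned by the oracle. Let $H\le m$ be the cost under $c$ of the best action found so far, and stop if $H=0$. Otherwise query as above. If $H>\gamma\,\mathrm{OPT}(c)$, the right side of (6) is below $H$. Then $v$ has no arm with $c_i\ge H$, and so

$$v\cdot c=v\cdot c^H\le\gamma\,\mathrm{OPT}(c)+\theta\big(H-\gamma\,\mathrm{OPT}(c)\big).$$

After $\lceil\ln(mT)/(1-\theta)\rceil$ repetitions we have (3) with $\Delta=1/T$. Apply Lemma 4. □

*Proof of Theorem 4.* On $\mathrm{conv}\,\mathcal S$, all coordinates of $\nabla\psi$ lie in $[G/\eta,2G/\eta]$. Thus $\nabla\psi\in W_\kappa$ and $0\le\psi\le2mG/\eta$. Since $\widehat L_{t-1}\in W_\kappa$, every query is legal. Lifting preserves the largest coordinate, so $\|\nabla F\|_\infty\le(T+2G)/\eta$ and $0\le F\le m(T+2G)/\eta$.

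The Hessian of $F$ is at most $\eta^{-2}$ times the identity, and $\|v-x\|_2^2\le2m$. Each update in Step 2 therefore lowers $F$ by at least $\eta^2/(4mT^2)$. This bounds the number of calls. When Step 2 stops, every $y\in\mathrm{conv}\,\mathcal S$ satisfies

$$\nabla F(x)\cdot(x-y)\le g:=\frac1T+\frac{m(T+2G)}{\eta T^2}.$$

By the definition of $\psi$, it follows that $F(y)\ge F(x)-g+D(y+\eta\mathbf 1,x+\eta\mathbf 1)/\eta$.

Let $\Phi(L)=\min_{y\in\mathrm{conv}\,\mathcal S}(L\cdot y+\psi(y))$, which is monotone in $L$. Applying (1) to $y+\eta\mathbf 1$ and $x+\eta\mathbf 1$ gives

$$\Phi(\widehat L_t)\ge\Phi(\widehat L_{t-1}+\widehat\ell_t)\ge\Phi(\widehat L_{t-1})+x\cdot\widehat\ell_t-g-\frac\eta2\sum_i(x_i+\eta)\widehat\ell_{t,i}^{\,2}.$$

Here $x\cdot\widehat\ell_t=V_t\cdot\ell_t-\eta\sum_i\widehat\ell_{t,i}$. Both $\widehat\ell_{t,i}$ and $(x_i+\eta)\widehat\ell_{t,i}^{\,2}$ have conditional mean at most $1$. Sum over $t$, and use $\Phi(0)\ge0$ and $\Phi(\widehat L_T)\le v\cdot\widehat L_T+2mG/\eta$ for any $v\in\mathcal S$. With Lemma 5,

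$$R_T^1\le\frac32\eta dT+gT+\frac{2mG}{\eta}+\frac{2m}{\eta}\ln\big(d(T+1)^2\big)=O\big(\sqrt{mdT\ln(dT)}\big).\qquad\square$$

### 4.3 Discussions

Yang et al. note that approximation oracles cause no difficulty for stochastic losses. This remains true for an $(\alpha,\kappa)$-oracle. Let the losses be i.i.d. with mean $\mu\in W_\kappa$. Run CUCB [4], but submit $\mathrm{lift}(y_t)$, where $y_t\ge0$ is the vector of lower confidence bounds with radii $\rho_t$. On the usual confidence event,

$$\mu-2\rho_t\le y_t\le\mathrm{lift}(y_t)\le\mathrm{lift}(\mu)=\mu.$$

Hence $V_t\cdot\mu\le\alpha\,\mathrm{OPT}(\mu)+2V_t\cdot\rho_t$. The standard sum of the radii gives $\alpha$-scaled regret $\widetilde O(\sqrt{mdT})$ for $T\ge d$. The same oracle thus supports ratio $\alpha$ against stochastic losses, but only a ratio close to $\kappa$ against the sequences of Theorem 1.

Each assumption behind the lower bound is needed. It disappears if the oracle accepts a wide enough range of prices (Theorem 3(a)), if all single-round prices lie in $[1/\kappa,1]$ (Theorem 3(c)), or if the oracle is an FPTAS (Theorem 4). In particular, it does not contradict the theorem of [1], and it does not apply to their experimental data, whose prices lie in $[0.1,1]$.

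The best attainable ratio is also not monotone in $\kappa$. Fix $\alpha>1$ and consider uniform action sets with large $m$. For polynomially bounded players, the ratio grows in proportion to $\kappa$ until $\kappa$ is of order $m/\log m$. It falls to at most $2\alpha$ once $\kappa-1\ge2(\alpha-1)m$.

## 5 Conclusion and Future Work

We studied oracles and cumulative losses that share a bound on the price ratio. For equal-size actions, the slack $\theta$ separates $\sqrt T$ scaled regret from instances on which a fixed action is nearly the best possible strategy. An FPTAS gives $\widetilde O(\sqrt{mdT})$ regret on every action set, while a PTAS may give no nontrivial ratio unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Three questions remain. We have not determined the best ratio when $\theta$ lies between $1$ and order $\log(mQ)$. We have not matched the lower bound when the actions have different sizes. Finally, our algorithms make many more calls than the $d+1$ per round expected in [1], and we do not know whether this is necessary.
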